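# Optimal Causal Discovery with Fixed Confidence in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sequential discovery of a linear Gaussian causal model. In each round, a learner observes the system or intervenes on one variable, and receives one sample. It must stop as early as possible and return, with probability at least $1-\delta$, a graph with no false edge and weights accurate to $\epsilon$. The best previous algorithm calls oracles that optimize over all directed acyclic graphs, and its guarantee does not match the known lower bound. We determine the exact constant in front of $\log(1/\delta)$ for every instance whose edge weights have magnitude at least $\epsilon$. With equal noise variances and shift interventions, a setting that includes purely observational learning, we attain this constant in polynomial time. No sparsity, faithfulness or condition number assumption is needed. The main step shows that, for every allocation of samples, the closest model contradicting the causal order is obtained by reversing one edge. This also gives a closed form for the score gap of Loh and Bühlmann (2014). With unequal variances and hard interventions the property fails, and our polynomial-time algorithm is optimal up to an explicit factor that depends only on two variance ratios.

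**Keywords:** causal discovery, structural equation models, pure exploration, sequential experimental design

## 1. Introduction

Causal discovery is the task of learning which variables of a system act directly on which others (Spirtes et al., 2000; Pearl, 2009). Its most studied parametric version is the linear Gaussian structural equation model, in which each variable is a noisy linear function of its parents in a directed acyclic graph (DAG). Observations identify this graph when the noise variances are equal (Peters and Bühlmann, 2014). In general, interventions are needed.

When samples are costly, a learner should choose its experiments adaptively and stop once the evidence suffices. The standard method compares the likelihood of the fitted model with that of the best model implying a different answer (Chernoff, 1959; Garivier and Kaufmann, 2016). With $p$ variables, this comparison ranges over $p!$ causal orders. Xu and Zhang (2026) delegate it to an oracle, and even then their upper and lower bounds differ by an instance-dependent factor. This leaves two questions. What is the optimal sample complexity of an instance? Can it be attained in polynomial time?

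**Two Motivating Examples.** In a perturbation study of a gene network, each assay raises the expression of one gene and measures all the genes. Assays are expensive, and a false edge wastes follow-up work. In an industrial process, an engineer can offset or clamp one set point at a time, and each trial disrupts production. In both cases the learner needs a stopping rule with a guaranteed error probability, for networks far too large to enumerate their orders.

**Main Contributions.**

(i) In Section 4, we prove an instance-dependent lower bound on the expected sample complexity. It is asymptotically tight in both models of Section 3.

(ii) For equal variances and shift interventions, we solve the inner optimization of this bound in closed form. Lemma 4 reduces the search over orders to single edge reversals. Corollary 6 evaluates the Loh–Bühlmann score gap on every DAG.

(iii) In Section 5, we give an algorithm, Fit–Design–Verify (FDV), that attains the lower bound in this model in polynomial time. Its lower-order term is polynomial in $p$ and in the hardness of the instance. For unequal variances and hard interventions, FDV runs in polynomial time and loses at most a factor $3+(1+\nu)(1+\rho)$. Here $\nu$ and $\rho$ compare the variance of a variable with its noise variance and with its squared intervention value, respectively.

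## 2. Literature Review

**Equal-Variance Models.** Loh and Bühlmann (2014) show that the true DAG minimizes a least-squares score. Their robustness and consistency guarantees are stated in terms of the gap to the next best DAG. They prove that this gap is positive, and compute it for two nodes and for a three-node collider. Ghoshal and Honorio (2018) and Chen et al. (2019) recover a causal order greedily, and our estimator uses the rule of Chen et al. Minimax rates are studied by Gao et al. (2022) and Daskalakis et al. (2025). The two terms of Corollary 6 are exact, instance-wise counterparts of the two terms in the rate of Daskalakis et al. Strieder and Drton (2023) build likelihood-ratio confidence regions by searching over orders. For undirected trees, Tan et al. (2010) show that the dominant error changes one edge.

**Active Causal Discovery.** With unlimited samples per intervention, a DAG is verified by a vertex cover of its covered edges (Choo et al., 2022). Elahi et al. (2024) study the fixed-confidence problem for discrete variables with a known observational distribution. Their exact algorithm optimizes over the Markov equivalence class.

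The closest work is that of Xu and Zhang (2026), who learn the graph and weights of a linear Gaussian model from hard interventions. Writing $C_r$ for the information rate at accuracy $r$, they place the optimal constant between $1/C_{2\epsilon}$ and $1/(\kappa_BC_\epsilon)$, where $\kappa_B$ comes from a concentration inequality. Their algorithm needs a maximum-likelihood oracle and a best-response oracle. They also assume known upper and lower bounds on the nonzero weights and the variances. We assume no such bounds, and our optimality claims are relative to algorithms that are correct without them.

**Pure Exploration.** Our lower bound uses the change-of-measure inequality of Kaufmann et al. (2016). Several answers are correct in our problem, which calls for an additional argument, as in Degenne and Koolen (2019). Estimating first and verifying on fresh data goes back to Kiefer and Sacks (1963); see also Karnin (2016). Yang et al. (2024) avoid an intractable likelihood ratio in bandit clustering as follows. They compute the distance to the alternatives at a fitted instance, where the closest alternative moves a single arm, and then correct for the misfit. We use this technique in our stopping rule, with Lemma 13 in place of their Euclidean triangle inequality.

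## 3. Problem Setup and Preliminaries

**Linear Gaussian Models.** Let $p\ge2$. An instance is a pair $\theta=(B,\sigma)$, where $\sigma\in(0,\infty)^p$ and $B_{ji}$ is the weight of the edge $i\to j$. The nonzero entries of $B$ form a DAG, and $B_j$ denotes row $j$. Without intervention,
$$X_j=B_jX+\sigma_jZ_j\quad(j\in[p]),\qquad Z\sim\mathcal N(0,I).$$
There are $K=p+1$ actions. Action $0$ is an observation, and action $k\in[p]$ is an intervention of known size $a_k$ on node $k$. We consider two models.

- **Model E (equal variances, shifts).** All $\sigma_j$ equal one unknown number, also written $\sigma$. Action $k$ adds $a_k\ge0$ to the right side of equation $k$. Taking all $a_k=0$ gives the purely observational problem.
- **Model H (arbitrary variances, hard interventions).** Action $k$ replaces equation $k$ by $X_k=a_k$, where $a_k\neq0$.

Let $P_{\theta,k}$ be the law of $X$ under action $k$. Let $V_k$ be the set of nodes that remain random, so $V_k=[p]\setminus\{k\}$ for a hard intervention and $V_k=[p]$ otherwise. For $j\in V_k$ and any instance $\theta'=(B',\sigma')$, define
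$$r_j(B')=X_j-B'_jX-a_j\mathbf 1\{j=k\},\qquad z_j(\theta')=r_j(B')/\sigma'_j .$$
Under $P_{\theta',k}$, the vector $z(\theta')$ is standard Gaussian. The map $X_{V_k}\mapsto r(B')$ is affine with determinant one. Hence the divergence $D_k(\theta,\theta')=\mathrm{KL}(P_{\theta,k}\|P_{\theta',k})$ equals
$$D_k(\theta,\theta')=\sum_{j\in V_k}\Big(\log\frac{\sigma'_j}{\sigma_j}+\frac12\mathbb E_{\theta,k}[z_j(\theta')^2]-\frac12\Big).\tag{1}$$

**Causal Discovery with Fixed Confidence.** An algorithm chooses actions adaptively and receives one fresh sample per action. At a stopping time $\tau_\delta$, it outputs a matrix $\hat B$. Fix a tolerance $\epsilon>0$.

**Definition 1.** A matrix $\hat B$ is *correct* for $\theta$ if every edge of $\hat B$ is an edge of $B$ and $\max_{i,j}|\hat B_{ji}-B_{ji}|<\epsilon$. An algorithm is *$\delta$-PAC* if, on every instance of the model, it stops almost surely and is correct with probability at least $1-\delta$.

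An instance is *separated* if its nonzero weights have magnitude at least $\epsilon$. On such an instance, a correct output has exactly the true graph.

**Other Notations.** Let $\mathcal P$ be the simplex of distributions over actions, and let $A=(I-B)^{-1}$. The entry $A_{ji}$ sums the products of weights along directed paths from $i$ to $j$. Graph terms refer to $B$ unless stated otherwise. A set is *ancestral* if it contains the parents of its members. Let $\mathrm{nd}(j)$ be the ancestral set of nodes that are neither $j$ nor descendants of $j$. The *transitive reduction* $\mathrm{Red}(B)$ consists of the edges $i\to j$ that are the only directed path from $i$ to $j$. An empty minimum is $+\infty$. Running times count operations on real numbers.

## 4. Lower Bound

Let $\mathrm{Alt}(B)$ be the set of instances for which $B$ is not correct. For $\lambda\in\mathbb R_+^K$, write $D_\lambda=\sum_k\lambda_kD_k$ and define
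$$\mathcal I(\theta,\lambda)=\inf_{\theta'\in\mathrm{Alt}(B)}D_\lambda(\theta,\theta'),\qquad T^*(\theta)=\Big(\sup_{\lambda\in\mathcal P}\mathcal I(\theta,\lambda)\Big)^{-1}.$$
The function $\mathcal I(\theta,\cdot)$ is nondecreasing, concave and homogeneous of degree one. We call $T^*(\theta)$ the *hardness* of $\theta$. The results of this section are proved in Appendix B.

**Theorem 2.** *Let $\delta\le0.4$ and $L_0=\log(1/(2.4\delta))$. In either model, every $\delta$-PAC algorithm satisfies, on every separated instance,*
$$\mathbb E_\theta[\tau_\delta]\ge T^*(\theta)\big(L_0-\sqrt{2L_0}\big).$$
*In particular, $\liminf_{\delta\to0}\mathbb E_\theta[\tau_\delta]/\log(1/\delta)\ge T^*(\theta)$.*

To use this bound in an algorithm, we must evaluate $\mathcal I$. Call $\theta'$ *compatible* if $B'$ and $B$ share a topological order. Compatible alternatives reduce to least squares. For $i\in\mathrm{nd}(j)$ and $x>0$, define
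$$q_{ji}(\lambda)=\frac1{\sigma_j^2}\min_{v}\sum_{k:\,j\in V_k}\lambda_k\mathbb E_{\theta,k}[(v^\top X)^2],\qquad \phi_{ji}(\lambda,x)=\frac{W_j}2\log\Big(1+\frac{x^2q_{ji}(\lambda)}{W_j}\Big).$$
The minimum is over vectors $v$ supported on $\mathrm{nd}(j)$ with $v_i=1$. We set $W_j=p\sum_k\lambda_k$ in Model E and $W_j=\sum_{k\ne j}\lambda_k$ in Model H, with $0/0=0$.

**Lemma 3.** *Among compatible instances with $|B'_{ji}-B_{ji}|\ge x$, the minimum of $D_\lambda(\theta,\theta')$ is $\phi_{ji}(\lambda,x)$. It is attained by two instances $\theta^\pm$. They add $\pm xv^\top$ to row $j$, where $v$ attains $q_{ji}(\lambda)$, and multiply $\sigma_j^2$ (the common variance in Model E) by $1+x^2q_{ji}(\lambda)/W_j$.*

An instance that keeps every edge of $B$ is compatible. Let $\mathcal I^{\rm miss}$ be the infimum of $D_\lambda$ over instances missing an edge of $B$, and $\mathcal I^{\rm inc}$ the infimum over incompatible instances. Put $\epsilon_{ji}=\min\{\epsilon,|B_{ji}|\}$ if $B_{ji}\ne0$, and $\epsilon_{ji}=\epsilon$ otherwise. Lemma 3 gives two decompositions:
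$$\mathcal I=\min\Big\{\mathcal I^{\rm miss},\min_{j,\ i\in\mathrm{nd}(j)}\phi_{ji}(\lambda,\epsilon)\Big\}=\min\Big\{\mathcal I^{\rm inc},\min_{j,\ i\in\mathrm{nd}(j)}\phi_{ji}(\lambda,\epsilon_{ji})\Big\}.\tag{2}$$

The difficulty lies in $\mathcal I^{\rm inc}$. In a wrong order, some nodes lose parents and are predicted worse, while others regress on their descendants and are predicted better. These effects can nearly cancel over many nodes.

Consider Model E and $\lambda\in\mathcal P$. Put $g_k=1+\lambda_ka_k^2/\sigma^2$ and $R=(I-B')A$. Under action $k\ge1$, we have $r(B')=\sigma RZ+a_k(R-I)e_k$. Minimizing (1) over $\sigma'$ gives
$$\min_{\sigma'}D_\lambda(\theta,\theta')=\frac p2\log\Big(1+\frac{C(B')}p\Big),\qquad C(B')=\|R\|_F^2-p+\sum_{k=1}^p(g_k-1)\|(R-I)e_k\|^2.\tag{3}$$
Our main lemma shows that no such cancellation does better than one reversal.

**Lemma 4.** *For any acyclic $B$ and any $g_1,\dots,g_p\ge1$,*
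$$\min_{B'\text{ incompatible}}C(B')=\min_{i\to j\in\mathrm{Red}(B)}\ell_{ji},\qquad\text{where}\quad \ell_{ji}=g_iB_{ji}^2-\frac{B_{ji}^2}{g_j+g_iB_{ji}^2}.$$

The proof examines the first and last nodes that are out of place, and controls all nodes between them by one determinant. The lemma yields a formula with at most $2p^2$ terms.

**Proposition 5.** *In Model E, for every $\theta$ and $\lambda\in\mathcal P$, we have $\mathcal I(\theta,\lambda)=\frac p2\log(1+\Xi(\lambda)/p)$, where*
$$\Xi(\lambda)=\min\bigg\{\min_{j,\ i\in\mathrm{nd}(j)}\frac{\epsilon_{ji}^2}{1/g_i+\sum_{k\in\mathrm{nd}(j)}B_{ki}^2/g_k},\ \ \min_{i\to j\in\mathrm{Red}(B)}\ell_{ji}\bigg\}.$$

For known, possibly unequal noise variances, Loh and Bühlmann (2014) use the score $\sum_j\mathbb E[(X_j-B'_jX)^2]/\sigma_j^2$. Their gap $\xi$ is the least excess score of an acyclic $B'$ that misses an edge of $B$. It depends only on second moments, so the next result also covers non-Gaussian noise.

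**Corollary 6.** *With $b_{ji}=B_{ji}\sigma_i/\sigma_j$,*
$$\xi=\min\bigg\{\min_{i\to j}\frac{b_{ji}^2}{1+\sum_{k\in\mathrm{nd}(j)}b_{ki}^2},\ \ \min_{i\to j\in\mathrm{Red}(B)}\frac{b_{ji}^4}{1+b_{ji}^2}\bigg\}.$$

**Example 1.** In Model E, let $p\ge3$ and let node $1$ be the only parent of every other node. Give each edge weight $b=\epsilon$ with $b^2\le1/(2p)$, and take all $a_k=\sigma$. Observations alone give $\Xi\le b^4$. Uniformly spread shifts give $\Xi\le5b^2/(2p)$. Shifting only node $1$ gives $\Xi=b^2$.

Single reversals do not suffice in Model H.

**Example 2.** Let $X_1=Z_1$, $X_2=X_1+Z_2$ and $X_3=\beta X_1+X_2+Z_3$, and take $\lambda_0=\lambda_2=1/2$. The costs of single reversals and of the alternatives in Lemma 3 are positive and independent of $\beta$. Let $\theta'$ factor the same observational law in the order $(3,2,1)$. Then $D_0=0$. Writing $f$ for the observational conditional densities of $X_2$, we have $D_2=\mathbb E_{\theta,2}\log[f(a_2\mid X_3)/f(a_2\mid X_1)]$. This tends to zero as $\beta\to\infty$, because $X_3/\beta\to X_1$.

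The example relies on a variable whose variance far exceeds that of its noise. To quantify this, define
$$\nu_j=\frac{\mathrm{Var}_{\theta,0}(X_j)}{\sigma_j^2},\quad \nu=\max_j\nu_j,\quad \rho=\max_j\frac{\mathrm{Var}_{\theta,0}(X_j)}{a_j^2},\quad \alpha(\theta)=3+(1+\nu)(1+\rho).$$
With $b_{ji}$ as in Corollary 6 and $\gamma_k=\lambda_ka_k^2/(\lambda_0\sigma_k^2)$, set
$$\psi_{ji}(\lambda)=\frac{\lambda_0}2\bigg[\log\Big(1+\frac{\gamma_ib_{ji}^2}{\nu_j}\Big)+\log\frac{1+b_{ji}^2}{1+b_{ji}^2/(1+\gamma_j)}\bigg],$$
with $\psi_{ji}=0$ if $\lambda_0=0$. Finally, let
$$\mathcal I_{\rm H}(\theta,\lambda)=\min\Big\{\min_{j,\ i\in\mathrm{nd}(j)}\phi_{ji}(\lambda,\epsilon_{ji}),\ \min_{i\to j\in\mathrm{Red}(B)}\psi_{ji}(\lambda)\Big\}.$$

**Proposition 7.** *In Model H, $\mathcal I_{\rm H}\le\mathcal I$ and $\sup_{\lambda\in\mathcal P}\mathcal I_{\rm H}(\theta,\lambda)\ge1/(\alpha(\theta)T^*(\theta))$.*

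Propositions 5 and 7 also show that $T^*(\theta)$ is finite for every instance.

## 5. Algorithm: Fit–Design–Verify

FDV uses a rate function $\mathcal J\le\mathcal I$. The polynomial-time choices are $\mathcal J=\mathcal I$ in Model E and $\mathcal J=\mathcal I_{\rm H}$ in Model H. The formulas of Section 4 hold at exact instances, and not for arbitrary empirical moments. FDV therefore evaluates $\mathcal J$ at a fitted instance, and then tests whether fresh data resemble that instance.

Two laws $Q,Q'$ of $X$ are *$\omega$-close* if
$$e^{-\omega}\mathbb E_{Q'}[f^2]\le\mathbb E_Q[f^2]\le e^{\omega}\mathbb E_{Q'}[f^2]\quad\text{for every affine function }f.$$
This relation is symmetric, and its parameters add under composition. We identify a batch of samples with its empirical law. A batch is $\omega$-close to $P_{\theta,k}$ exactly when the second-moment matrix of $(1,z(\theta))$ has its eigenvalues in $[e^{-\omega},e^\omega]$. The results of this section are proved in Appendix C.

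> **Algorithm 1 (FDV).** Let $L=2+\log(1/\delta)$. For phases $t=1,2,\dots$:
>
> 1. Set $\omega=2^{-t}L^{-1/3}$, $\eta=\omega/(10K)$ and $m=\lceil512\eta^{-2}(p+\log(6K/\omega^4))\rceil$.
> 2. *Fit.* Play each action $m$ times, and compute $\hat\theta=(\hat B,\hat\sigma)$ from these samples by Algorithm 2.
> 3. *Design.* Find $\lambda\in\mathcal P$ with $\hat J:=\mathcal J(\hat\theta,\lambda)\ge e^{-\omega}\sup_{\mathcal P}\mathcal J(\hat\theta,\cdot)$. If $\hat J<4p\omega$, go to the next phase.
> 4. *Verify.* Set $N=\log(2^t/\delta)/(\hat J-2p\omega)+Km$. For each action $k$, draw a fresh batch of size $n_k=\max\{\lceil N\lambda_k\rceil,m\}$.
> 5. If batch $k$ is $\omega$-close to $P_{\hat\theta,k}$ for every $k$, stop and output $\hat B$.

### 5.1 Greedy Estimation

Under action $k$, let $Y_j=X_j-a_j\mathbf 1\{j=k\}$. Let $\hat v_j(S)$ be the mean squared residual of regressing $Y_j$ on $X_S$, without intercept, over all pilot samples with $j\in V_k$.

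> **Algorithm 2 (Greedy estimation).**
>
> 1. Starting from $S=\emptyset$, repeatedly append a node $j\notin S$ to $S$. In Model E, choose $j$ to minimize $\hat v_j(S)$. In Model H, choose it to minimize $\max_{i\notin S\cup\{j\}}\hat{\mathbb E}_i[X_j^2]/\widehat{\mathrm{Var}}_i(X_j)$, using the empirical moments under action $i$. The last remaining node is appended directly.
> 2. Let $S_j$ be the set of predecessors of $j$. Declare $i\in S_j$ a parent of $j$ if $\hat v_j(S_j\setminus\{i\})>e^{2\eta}\hat v_j(S_j)$.
> 3. Regress $Y_j$ on its declared parents to obtain $\hat B_j$ and the residual variance $\hat\sigma_j^2$. In Model E, use $\hat\sigma_1$ for all nodes.

Let $\bar\lambda$ be the uniform allocation. Define $\Delta>0$ as the minimum of $1$ and the numbers $B_{ji}^2q_{ji}(\bar\lambda)$ over all edges. In Model H, also include $a_i^2B_{ji}^2/\mathrm{Var}_{\theta,i}(X_j)$ over the edges of $\mathrm{Red}(B)$.

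**Proposition 8.** *Suppose that $\eta\le\min\{\Delta/8,1/(40K)\}$ and that pilot batch $k$ is $\eta$-close to $P_{\theta,k}$ for every $k$. Then $\hat B$ has the same graph as $B$, and $e^{-\eta}\le\hat\sigma_j^2/\sigma_j^2\le e^\eta$ for all $j$. Moreover, $P_{\hat\theta,k}$ is $9K\eta$-close to $P_{\theta,k}$ for all $k$.*

### 5.2 Sampling Rule

The allocation is obtained by maximizing a concave function given by explicit formulas.

**Proposition 9.** *With $\mathcal J=\mathcal I$ in Model E, or $\mathcal J=\mathcal I_{\rm H}$ in Model H, Step 3 of FDV takes $\mathrm{poly}(p,1/\omega)$ operations. The running time of FDV is polynomial in $p$ and the number of samples drawn.*

### 5.3 Stopping Rule

The test in Step 5 involves only the fitted instance. Passing it nevertheless forces a large likelihood ratio against every alternative, whether or not the fit was accurate.

**Proposition 10.** *For any $\mathcal J\le\mathcal I$ and any instance, FDV stops with an incorrect output with probability at most $\delta$.*

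### 5.4 Sample Complexity Analysis

**Theorem 11.** *Let $T=T^*(\theta)$ if $\mathcal J=\mathcal I$, in either model. Let $T=\alpha(\theta)T^*(\theta)$ if $\mathcal J=\mathcal I_{\rm H}$ in Model H. Put $M=4p(1+T)+1/(K\Delta)$. FDV is $\delta$-PAC, and for every instance and every $\delta\in(0,1)$,*
$$\mathbb E_\theta[\tau_\delta]\le T\log(1/\delta)+O\big(p^4M^2L^{2/3}\log(ML)\big),$$
*with an absolute implied constant. In Model E, $M\le5p(1+T^*(\theta))$.*

Together with Theorem 2, the choice $\mathcal J=\mathcal I$ gives
$$\lim_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}=T^*(\theta)$$
on every separated instance. In Model E, this takes polynomial time. The remainder there depends on the instance only through $p$ and $T^*(\theta)$, so no exponential cost is hidden in the limit. In Model H, evaluating $\mathcal I$ by enumerating orders attains the exact constant, while $\mathcal I_{\rm H}$ gives polynomial time within the factor $\alpha(\theta)$.

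## 6. Conclusion

We determined the asymptotic sample complexity of fixed-confidence discovery of linear Gaussian causal models on separated instances. For equal variances and shift interventions, the closest incompatible model is a single edge reversal, and the optimum is attained in polynomial time.

Three questions remain. First, we do not know whether exact optimality is possible in polynomial time in Model H. Second, our lower bound does not cover instances with edges weaker than $\epsilon$, or algorithms that may fail outside a promised parameter range. Third, we have not optimized the remainder in Theorem 11, and its true order is open.

## Appendix A. Auxiliary Lemmas

**Lemma 12.** *Let $\eta\le1$ and $n\ge256p/\eta^2$. A batch of $n$ samples from $P_{\theta,k}$ is $\eta$-close to $P_{\theta,k}$ with probability at least $1-3e^{-n\eta^2/512}$.*

*Proof.* Stack the vectors $z(\theta)$ as the rows of a standard Gaussian matrix $\mathbf Z$. Put $u=\eta\sqrt n/16$ and $s=(\sqrt p+u)/\sqrt n\le\eta/8$. The singular values of $\mathbf Z/\sqrt n$ lie in $[1-s,1+s]$ except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). By Gaussian concentration, the mean row has norm at most $s$ except with probability $e^{-u^2/2}$. The second-moment matrix of $(1,z(\theta))$ is then within $3s+s^2\le\eta/2$ of $I$ in operator norm. Finally, $[1-\eta/2,1+\eta/2]\subset[e^{-\eta},e^\eta]$. ∎

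**Lemma 13.** *Let $\omega\le1$, and let $Q$ be $\omega$-close to $P_{\theta,k}$. Given $\theta'=(B',\sigma')$, put $\theta''=(B',e^{\omega/2}\sigma')$. Then*
$$\mathbb E_Q\log\frac{dP_{\theta,k}}{dP_{\theta',k}}\ge D_k(\theta,\theta'')-2p\omega .$$

*Proof.* Node $j\in V_k$ contributes
$$\log\frac{\sigma'_j}{\sigma_j}+\frac12\mathbb E_Q[z_j(\theta')^2]-\frac12\mathbb E_Q[z_j(\theta)^2]\ \ge\ \log\frac{\sigma''_j}{\sigma_j}-\frac\omega2+\frac12\mathbb E_{\theta,k}[z_j(\theta'')^2]-\frac{e^\omega}2 .$$
Compare with (1) and use $e^\omega\le1+2\omega$. ∎

**Lemma 14.** *(a) If $S$ is ancestral and $j$ has a parent outside $S$, then $i\to j\in\mathrm{Red}(B)$ for some $i\notin S$. Every node with a child is the tail of an edge of $\mathrm{Red}(B)$. On edges of $\mathrm{Red}(B)$, we have $A_{ji}=B_{ji}$.*

*(b) Let $i\to j\in\mathrm{Red}(B)$ and $c\in\mathbb R$. Replace two rows of $B$ by*
$$B'_j=B_j-B_{ji}(e_i^\top-B_i),\qquad B'_i=B_i+c(e_j^\top-B'_j).$$
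*Then $B'$ is acyclic, $B'_{ji}=0$, $B'_{ij}=c$, and $B'_j$ is supported on $\mathrm{nd}(i)$.*

Part (b) is a parametrized form of the classical arc reversal (Shachter, 1986).

*Proof.* (a) Among the parents of $j$ outside $S$, take the last one $i$ in a topological order. A longer path from $i$ to $j$ would pass through a later parent of $j$. That parent would lie outside $S$, since $S$ is ancestral, which is a contradiction. For the second claim, take the first child in a topological order. The third is the path formula for $A$.

(b) No ancestor of $j$ other than $i$ is a descendant of $i$. We can therefore form a topological order that lists these ancestors, then $i$, then $j$, then the rest. Exchanging $i$ and $j$ gives a topological order of $B'$. The other claims follow from the formulas. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 2

Assume that $\mathbb E_\theta[\tau_\delta]<\infty$, and let $n_k$ be the expected number of plays of action $k$. Since $\mathcal I(\theta,n)\le\mathbb E_\theta[\tau_\delta]/T^*(\theta)$, it suffices to bound each term of the first decomposition in (2) by $L_0-\sqrt{2L_0}$ from below.

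Lemma 1 of Kaufmann et al. (2016) states that $D_n(\theta,\theta')$ is at least the binary relative entropy between $\mathbb P_\theta(\mathcal E)$ and $\mathbb P_{\theta'}(\mathcal E)$, for any event $\mathcal E$ determined at the stopping time. Suppose that $\theta'$ misses an edge of $B$. As $\theta$ is separated, every output correct for $\theta$ is incorrect for $\theta'$. Thus $D_n(\theta,\theta')\ge\mathrm{kl}(1-\delta,\delta)\ge L_0$.

Now fix $i\in\mathrm{nd}(j)$, and put $\phi=\phi_{ji}(n,\epsilon)$ and $u=\epsilon^2q_{ji}(n)/W_j$. Take $\theta^\pm$ from Lemma 3 with $\lambda=n$ and $x=\epsilon$. Let $\Lambda^\pm$ be the log-likelihood ratios of the transcript for $\theta$ against $\theta^\pm$. Wald's identity gives $\mathbb E_\theta\Lambda^\pm=\phi$.

The output is incorrect for $\theta^-$ on $\mathcal E=\{\hat B_{ji}\ge B_{ji}\}$, and incorrect for $\theta^+$ on $\mathcal E^c$. Hence
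$$\mathbb E_\theta e^{-\max(\Lambda^+,\Lambda^-)}\le\mathbb P_{\theta^-}(\mathcal E)+\mathbb P_{\theta^+}(\mathcal E^c)\le2\delta.$$
Jensen's inequality yields $\mathbb E_\theta\max(\Lambda^+,\Lambda^-)\ge L_0$.

The difference $\Lambda^--\Lambda^+$ is a stopped martingale. Its increment is $2\epsilon\,r_j(B)\,v^\top X/(\sigma_j^2(1+u))$ when $j\in V_k$, and zero otherwise. Therefore
$$\mathbb E_\theta[(\Lambda^--\Lambda^+)^2]=\frac{4W_ju}{(1+u)^2}\le4W_j\log(1+u)=8\phi .$$
It follows that $L_0\le\phi+\frac12\mathbb E_\theta|\Lambda^--\Lambda^+|\le\phi+\sqrt{2\phi}$, and so $\phi\ge L_0-\sqrt{2L_0}$. ∎

### B.2 Proof of Lemma 3

For a compatible $B'$, each row $B_h-B'_h$ is supported on $\mathrm{nd}(h)$. If $h\in V_k$, then $r_h(B)$ is centered and independent of $X_{\mathrm{nd}(h)}$. Thus
$$\mathbb E_{\theta,k}[r_h(B')^2]=\sigma_h^2+\mathbb E_{\theta,k}[((B_h-B'_h)X)^2].$$
Let $Q_h=\sigma_h^{-2}\sum_{k:h\in V_k}\lambda_k\mathbb E_{\theta,k}[((B_h-B'_h)X)^2]$. By (1), the minimum of $D_\lambda$ over the variances is $\frac{W_j}2\log(1+\sum_hQ_h/W_j)$ in Model E. In Model H it is $\sum_h\frac{W_h}2\log(1+Q_h/W_h)$. The constraint gives $Q_j\ge x^2q_{ji}(\lambda)$, and the other $Q_h$ are nonnegative. Both $\theta^\pm$ attain equality. They are compatible because adding edges from $\mathrm{nd}(j)$ to $j$ creates no cycle. ∎

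### B.3 Proof of Lemma 4

We first show that each $\ell_{ji}$ is attained. Put $b=B_{ji}$ and take $B'$ from Lemma 14(b). Then $R$ agrees with $I$ except for $R_{ji}=b$, $R_{ij}=-c$ and $R_{ii}=1-cb$. Hence
$$C(B')=g_ib^2-2cb+c^2(g_j+g_ib^2).$$
This equals $\ell_{ji}$ at $c=b/(g_j+g_ib^2)$. Since $c\neq0$, the matrix $B'$ is incompatible.

For the lower bound, let $B'$ be any incompatible matrix and fix one of its topological orders. The proof has four steps.

**Step 1 (Trim the order).** Let $j$ be the first node that has a later $B$-parent, and let $h$ be the last node that has an earlier $B$-child. Then $j$ precedes $h$. Let $U$ be the interval of the order from $j$ to $h$, inclusive.

The nodes before $j$ form an ancestral set of $B$, and so do the nodes up to $h$. Thus $B$, $B'$ and $R$ are block triangular for the partition into the nodes before, in and after $U$. Each diagonal block of $R$ has determinant one. By the AM–GM inequality for its squared singular values, its squared Frobenius norm is at least its size.

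It follows that $C(B')$ is at least the same expression for the matrices restricted to $U$. Directed paths of $B$ between nodes of $U$ stay in $U$, so restriction creates no new edge of the transitive reduction. Moreover, $j$ has a parent in $U$ and $h$ has a child in $U$.

We may therefore assume that $U=[p]$. Row $j$ and column $h$ of $B'$ are then zero. Let $\mathcal M=[p]\setminus\{j,h\}$.

**Step 2 (Bound the first and last rows).** Write $C(B')=\sum_uC_u$, where
$$C_u=\sum_k\Big(R_{uk}^2+(g_k-1)(R_{uk}-\mathbf 1\{u=k\})^2\Big)-1 .$$
Row $j$ of $R$ equals row $j$ of $A$. With $w_k=A_{jk}$, we get $C_j=\sum_{k\ne j}g_kw_k^2$.

Next, $R(I-B)=I-B'$ has unit diagonal. Hence $s:=R_{hh}-1=\sum_{k\ne h}R_{hk}B_{kh}$. Put $d=\sum_kB_{kh}^2/g_k>0$. By Cauchy–Schwarz,
$$C_h=2s+g_hs^2+\sum_{k\ne h}g_kR_{hk}^2\ \ge\ 2s+\Big(g_h+\frac1d\Big)s^2\ \ge\ -\frac d{1+g_hd}.$$

**Step 3 (Bound the middle rows).** Obtain $\tilde R$ from $R$ by multiplying columns $j$ and $h$ by $\sqrt{g_j}$ and $\sqrt{g_h}$. Then $\det(\tilde R\tilde R^\top)=g_jg_h$. For $u\in\mathcal M$,
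$$C_u\ge\|\tilde R_u\|^2-1\ge\log\|\tilde R_u\|^2 .$$
Apply Hadamard's inequality and the cofactor formula to $\tilde R\tilde R^\top$ with row and column $h$ removed. This gives
$$\prod_{u\ne h}\|\tilde R_u\|^2\ \ge\ g_jg_h\|\tilde R^{-1}e_h\|^2 .$$
Since $B'e_h=0$, we have $R^{-1}e_h=e_h-Be_h$. The right side therefore equals $g_j(1+g_hd')$, where
$$d'=\frac{B_{jh}^2}{g_j}+\sum_{u\in\mathcal M}B_{uh}^2\ \ge\ d .$$
Also, $\|\tilde R_j\|^2=g_j+g_hw_h^2+\sum_{u\in\mathcal M}w_u^2$. Combining with Step 2 gives $C(B')\ge F_1+F_2$, where
$$F_1=\sum_{k\ne j}g_kw_k^2-\log\Big(1+\frac{g_hw_h^2+\sum_{u\in\mathcal M}w_u^2}{g_j}\Big),\qquad F_2=\log(1+g_hd')-\frac d{1+g_hd}.$$
Because all $g_k\ge1$, the quantity $F_1$ is nondecreasing in each $w_k^2$.

**Step 4 (Compare with one reversal).** Suppose first that $h\to j\in\mathrm{Red}(B)$, and put $b=B_{jh}=w_h$. Then $F_1\ge g_hb^2-\log(1+g_hb^2/g_j)$. The function $x\mapsto\log(1+g_hx)-x/(1+g_hx)$ is nondecreasing, and $d'\ge d\ge b^2/g_j$. Hence
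$$F_2\ge\log(1+g_hb^2/g_j)-\frac{b^2}{g_j+g_hb^2}.$$
Adding gives $C(B')\ge\ell_{jh}$.

Otherwise, Lemma 14(a) gives edges $i\to j$ and $h\to l$ of $\mathrm{Red}(B)$ with $i,l\in\mathcal M$. Let $\ell=\min\{\ell_{ji},\ell_{lh}\}>0$, and let $y>1$ solve $y+1/y-2=\ell$. It suffices to prove
$$F_1\ge y-1-\log y\qquad\text{and}\qquad F_2\ge\log y+1/y-1,\tag{4}$$
since the right sides sum to $\ell$.

For the first inequality, put $x=B_{ji}^2/g_j$ and $z=g_ix$. Then $x\le z\le g_iB_{ji}^2$, and
$$F_1\ge g_iB_{ji}^2-\log(1+x)=\ell_{ji}+\frac x{1+z}-\log(1+x).$$
If $1+z\ge y$, then $F_1\ge z-\log(1+z)\ge y-1-\log y$. Suppose that $1+z<y$. The function $x\mapsto x/(1+z)-\log(1+x)$ is nonincreasing on $[0,z]$, and $v\mapsto1-1/v-\log v$ is nonincreasing on $[1,\infty)$. Thus
$$F_1\ge\ell+\frac z{1+z}-\log(1+z)\ge\ell+1-\frac1y-\log y=y-1-\log y .$$

For the second inequality, put $\mu=d/(1+g_hd)$ and $d_0=B_{lh}^2/g_l$. Since $\mu\le d/(1+d)$,
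$$1+g_hd'\ge\frac1{1-\mu}.\tag{5}$$
Termwise comparison gives $0\le d-d_0\le d'-B_{lh}^2$. The map $x\mapsto x/(1+g_hx)$ is $1$-Lipschitz on $[0,\infty)$, and $\ell_{lh}=g_hB_{lh}^2-d_0/(1+g_hd_0)$. Hence
$$\ell+\mu\le g_hB_{lh}^2+(d-d_0)\le g_hd'.\tag{6}$$
If $\mu\ge1-1/y$, use (5) to get $F_2\ge-\log(1-\mu)-\mu$, which is nondecreasing in $\mu$. If $\mu<1-1/y$, use (6) to get $F_2\ge\log(1+\ell+\mu)-\mu$, which is nonincreasing in $\mu$. At $\mu=1-1/y$, both bounds equal $\log y+1/y-1$. This proves (4). ∎

### B.4 Proofs of Proposition 5 and Corollary 6

In Model E, $\sum_k\lambda_k\mathbb E_{\theta,k}[XX^\top]=\sigma^2A\,\mathrm{diag}(g)A^\top$. Since $\mathrm{nd}(j)$ is ancestral, the substitution $y=A^\top v$ is a bijection on vectors supported on $\mathrm{nd}(j)$. It turns the constraint $v_i=1$ into $y_i-\sum_{k\in\mathrm{nd}(j)}B_{ki}y_k=1$. Minimizing $\sum_kg_ky_k^2$ gives
$$q_{ji}(\lambda)=\Big(\frac1{g_i}+\sum_{k\in\mathrm{nd}(j)}\frac{B_{ki}^2}{g_k}\Big)^{-1}.$$
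Proposition 5 now follows from (2), (3) and Lemma 4.

For Corollary 6, divide each $X_j$ by $\sigma_j$. The weights become $b_{ji}$, and the excess score is $C(B')$ with all $g_k=1$. Every incompatible matrix misses an edge, and Lemma 4 gives the second term. By Lemma 3 with $x=|b_{ji}|$, the least cost of a compatible matrix missing $i\to j$ is $b_{ji}^2q_{ji}$. This gives the first term. ∎

### B.5 Proof of Proposition 7

**The inequality $\mathcal I_{\rm H}\le\mathcal I$.** By (2), it suffices to consider an incompatible $\theta'$ and $\lambda_0>0$. In this proof, let $R=\mathrm{diag}(\sigma')^{-1}(I-B')A\,\mathrm{diag}(\sigma)$. Under action $k\ge1$, the mean of $X$ is $a_kAe_k$. Thus $z_u(\theta')$ has mean $a_kR_{uk}/\sigma_k$ for $u\neq k$. Keeping only the contribution of these means to $D_k$ gives
$$\frac2{\lambda_0}D_\lambda(\theta,\theta')\ge\|R\|_F^2-p-2\log\det R+\sum_{k=1}^p\gamma_k\sum_{u\ne k}R_{uk}^2.\tag{7}$$

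In a topological order of $B'$, let $j$ be the first node with a later $B$-parent. Its predecessors form an ancestral set $S$ of both graphs, so $R$ is block triangular. The entries outside the block $S^c\times S^c$ make a nonnegative total contribution to (7). We may therefore restrict $R$ to that block.

Row $j$ is then $s(e_j+w)^\top$, where $s=\sigma_j/\sigma'_j$, $w_j=0$, and $w_k=A_{jk}\sigma_k/\sigma_j$ otherwise. By Lemma 14(a), there is $i\notin S$ with $i\to j\in\mathrm{Red}(B)$. Put $b=b_{ji}=w_i$, and note that $b^2\le\|w\|^2\le\nu_j-1$.

Obtain $\tilde R$ by multiplying column $j$ by $\sqrt{1+\gamma_j}$. Hadamard's inequality gives
$$\sum_{u\ne j}(\|\tilde R_u\|^2-1)\ge\log\frac{(1+\gamma_j)(\det R)^2}{s^2(1+\gamma_j+\|w\|^2)} .$$
The right side of (7) is therefore at least
$$s^2(1+\|w\|^2+\gamma_ib^2)-1-\log\Big(s^2\Big(1+\frac{\|w\|^2}{1+\gamma_j}\Big)\Big).$$
Using $x-1\ge\log x$, this is at least
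$$\log\Big(1+\frac{\gamma_ib^2}{1+\|w\|^2}\Big)+\log\frac{1+\|w\|^2}{1+\|w\|^2/(1+\gamma_j)}.$$
The first term is nonincreasing in $\|w\|^2$ and the second is nondecreasing. The bounds on $\|w\|^2$ give $D_\lambda\ge\psi_{ji}(\lambda)$.

**The approximation ratio.** Fix $\lambda\in\mathcal P$. Put $\kappa=(1+\nu)(1+\rho)$, $n_0=3$, and $n_k=\kappa\lambda_k$ for $k\ge1$. Since $\sum_kn_k\le\alpha(\theta)$, by homogeneity it suffices to show $\mathcal I_{\rm H}(\theta,n)\ge\mathcal I(\theta,\lambda)$. For the terms $\phi_{ji}$, this follows from $n\ge\lambda$ and Lemma 3.

Fix $i\to j\in\mathrm{Red}(B)$ and put $b=b_{ji}$. Define $y_k=(X_k-B_kX)/\sigma_k$ and
$$s_k=a_k^2/\sigma_k^2+\nu_k\le(1+\rho)a_k^2/\sigma_k^2 .$$
Under action $k$, we have $\mathbb E[y_k^2]=s_k-1$. Take the alternative of Lemma 14(b), and allow $\sigma'_i$ and $\sigma'_j$ to vary. After rescaling $c$, its two modified residuals are $\sigma_j(y_j+by_i)$ and $\sigma_i(y_i-c(y_j+by_i))$. Their second moments, divided by $\sigma_j^2$ and $\sigma_i^2$ respectively, are as follows.

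| Action | Node $j$ | Node $i$ |
|---|---|---|
| $k\notin\{i,j\}$ | $1+b^2$ | $(1-cb)^2+c^2$ |
| $i$ | $1+b^2(s_i-1)$ | clamped |
| $j$ | clamped | $1+c^2(s_j-1-b^2)$ |

For the last entry, note that $y_j+by_i=(a_j-B'_jX)/\sigma_j$ is independent of $y_i$.

We have $D_k=D_0$ for $k\notin\{i,j\}$, so $D_\lambda\le D_0+\lambda_iD_i+\lambda_jD_j$. Minimizing this bound over $c,\sigma'_i,\sigma'_j$ gives $2\mathcal I(\theta,\lambda)\le G_1+G_2$, where
$$G_1=(1+\lambda_i)\log\Big(1+b^2+\frac{\lambda_ib^2(s_i-2)}{1+\lambda_i}\Big),$$
$$G_2=(1+\lambda_j)\log\Big(1-\frac{b^2}{(1+\lambda_j)(1+b^2+\lambda_j(s_j-1-b^2))}\Big).$$
By concavity of the logarithm and $1+2\lambda_i\le3$,
$$G_1-\log(1+b^2)\le\lambda_i\log(1+b^2)+(1+\lambda_i)\log\Big(1+\frac{\lambda_ib^2(s_i-1)}{1+\lambda_i}\Big)\le3\log\Big(1+\frac{\lambda_is_ib^2}3\Big).$$
The denominator in $G_2$ is at most $1+b^2+2\lambda_js_j$, and the logarithm is negative. Hence
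$$G_2+\log(1+b^2)\le f(2\lambda_js_j),\qquad\text{where}\quad f(x)=\log\frac{1+b^2}{1+b^2/(1+x)}.$$

At the allocation $n$, we have $\gamma_k\ge(1+\nu)\lambda_ks_k/3$. Thus $\gamma_i/\nu_j\ge\lambda_is_i/3$. Since $f$ is increasing and concave with $f(0)=0$, and $\nu\ge1$, we also have $3f(\gamma_j)\ge f(3\gamma_j)\ge f(2\lambda_js_j)$. Therefore $2\psi_{ji}(n)\ge G_1+G_2\ge2\mathcal I(\theta,\lambda)$. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Proposition 8

**The graph.** Let $v_j(S)$ be the population version of $\hat v_j(S)$. Both are minima of mean squares of functions that are affine within each batch. Thus $\hat v_j(S)/v_j(S)\in[e^{-\eta},e^\eta]$. For $S\subseteq\mathrm{nd}(j)$, we have $v_j(S)=\sigma_j^2$ if $S$ contains all parents of $j$, and $v_j(S)\ge\sigma_j^2(1+\Delta)$ otherwise. Note that $e^{4\eta}<1+\Delta$.

Suppose that the current set $S$ in Step 1 is ancestral, so that $S\subseteq\mathrm{nd}(j)$ for every $j\notin S$. In Model E, the facts above show that the selected node has all its parents in $S$.

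In Model H, each empirical ratio is within a factor $e^{2\eta}$ of $1+a_i^2A_{ji}^2/\mathrm{Var}_{\theta,i}(X_j)$. If all parents of $j$ lie in $S$, this equals $1$ for every eligible $i$. Otherwise, by Lemma 14(a), it is at least $1+\Delta$ for some eligible $i$. Again the selected node has all its parents in $S$.

By induction, the order is topological. In Step 2, the ratio $\hat v_j(S_j\setminus\{i\})/\hat v_j(S_j)$ is at most $e^{2\eta}$ for a non-parent. For a parent, it is at least $e^{-2\eta}(1+\Delta)>e^{2\eta}$. So the graph is recovered, and the bounds on $\hat\sigma_j$ follow.

**The laws.** Fix $j$, and let $\|\cdot\|$ be the population $L^2$ norm averaged over the actions with $j\in V_k$. Put $f=(\hat B_j-B_j)X$, treating $\hat B$ as fixed. The population inner product of $r_j(B)$ and $f$ is zero. Their empirical inner product is therefore at most $(e^\eta-1)\sigma_j\|f\|$. By the normal equations, it equals the empirical squared norm of $f$, which is at least $e^{-\eta}\|f\|^2$. Hence $\|f\|\le2\eta\sigma_j$.

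Under each single action with $j\in V_k$, the difference
$$z_j(\hat\theta)-z_j(\theta)=(\sigma_j/\hat\sigma_j-1)z_j(\theta)-f/\hat\sigma_j$$
thus has $L^2$ norm at most $4\sqrt K\eta$. So $(1,z(\hat\theta))=(I+E)(1,z(\theta))$ for a matrix $E$ with $\|E\|_F\le4K\eta\le1/10$. An affine function $c^\top(1,z(\hat\theta))$ has second moment $\|c\|^2$ under $\hat\theta$ and $\|(I+E)^\top c\|^2$ under $\theta$. The ratio lies between $(1-4K\eta)^2\ge e^{-9K\eta}$ and $(1+4K\eta)^2\le e^{9K\eta}$. ∎

### C.2 Proof of Proposition 9

On the positive orthant, $\mathcal J(\hat\theta,\cdot)$ is the minimum of at most $2p^2$ explicit functions, extended by homogeneity in Model E. Each is positive, differentiable, nondecreasing, concave and homogeneous. For $\psi_{ji}$, this holds because it is the perspective of an increasing concave function that vanishes at zero. The other terms are infima of linear functions with nonnegative coefficients.

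For each such function $f$, Euler's identity gives $0\le\partial_k\log f\le1/\lambda_k$. Restricting the simplex to $\lambda_k\ge\omega/(4K)$ retains at least a fraction $1-\omega/4$ of the optimum. On this set, $\log\mathcal J$ is concave and $(4K^{3/2}/\omega)$-Lipschitz. Projected supergradient ascent finds its maximum to additive accuracy $\omega/2$ in $\mathrm{poly}(p,1/\omega)$ operations. This suffices because $(1-\omega/4)e^{-\omega/2}\ge e^{-\omega}$.

Finally, $1/\omega\le m$, and the remaining steps are least-squares problems and tests of positive semidefiniteness. ∎

### C.3 Proof of Proposition 10

Condition on the history before Step 4 of phase $t$, and suppose that $\hat B$ is incorrect for the true instance $\theta$. Then $\theta''=(B,e^{\omega/2}\sigma)$ belongs to $\mathrm{Alt}(\hat B)$. Let $\Lambda$ be the log-likelihood ratio of the fresh samples for $\hat\theta$ against $\theta$. We have $n_k\ge N\lambda_k$ and $\sum_kn_k\le N+Km$. On the acceptance event, Lemma 13 gives
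$$\Lambda\ge D_n(\hat\theta,\theta'')-2p\omega\sum_kn_k\ge N(\hat J-2p\omega)-2p\omega Km\ge\log(2^t/\delta).$$
The last step uses $\hat J\ge4p\omega$. Therefore
$$\mathbb P_\theta(\text{accept})=\mathbb E_{\hat\theta}\big[e^{-\Lambda}\mathbf 1\{\text{accept}\}\big]\le2^{-t}\delta .$$
Summing over $t$ completes the proof. ∎

### C.4 Proof of Theorem 11

Index the parameters by their phase, and put $L_t=\log(2^t/\delta)\le L+t$. Phase $t$ always uses at most
$$c_t=3Km_t+L_t/\omega_t$$
samples, where $Km_t=O(p^4\omega_t^{-2}\log(1/\omega_t))$. Call a phase *good* if every batch it draws is $\eta_t$-close to its true law. By Lemma 12, given the past, a phase fails to be good with probability at most $\omega_t^4$.

**A good phase with $\omega\le1/(2M)$ stops.** The conditions of Proposition 8 hold, so $\hat\theta$ and $\theta$ have the same graph and $\omega$-close laws. We compare their information rates at an arbitrary $\lambda\in\mathcal P$, using the first decomposition in (2).

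If $\theta'$ misses an edge of this graph, then Lemma 13 with $Q=P_{\hat\theta,k}$ gives
$$D_\lambda(\hat\theta,\theta')\ge\sum_k\lambda_k\mathbb E_{\hat\theta,k}\log\frac{dP_{\theta,k}}{dP_{\theta',k}}\ge\mathcal I(\theta,\lambda)-2p\omega .$$
Each $q_{ji}$ at $\hat\theta$ is at least $e^{-2\omega}$ times its value at $\theta$. By concavity of the logarithm, the same holds for $\phi_{ji}(\lambda,\epsilon)$. Hence
$$\mathcal I(\hat\theta,\lambda)\ge e^{-2\omega}\mathcal I(\theta,\lambda)-2p\omega .$$
In Model H, we also have $\alpha(\hat\theta)\le e^{3\omega}\alpha(\theta)$. Using Proposition 7 when $\mathcal J=\mathcal I_{\rm H}$, we obtain in all cases
$$\hat J-2p\omega\ge\frac{e^{-6\omega}}T-4p\omega\ge\frac{1-M\omega}T\ge\frac1{2T}\ge2p\omega .$$
So Step 4 is executed. Its batches are $(9K+1)\eta$-close to the fitted laws, and $(9K+1)\eta\le\omega$. The algorithm therefore stops, and the phase uses at most
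$$3Km_t+T(1+2M\omega_t)L_t\tag{8}$$
samples.

**Summing over phases.** Let $t_*$ be the first phase with $\omega_t\le1/(2M)$. Then $t_*=O(\log M)$ and $1/\omega_{t_*}\le4ML^{1/3}$. There are four contributions to the expected sample size.

- The terms $3Km_t$ for $t\le t_*$ sum to $O(p^4M^2L^{2/3}\log(ML))$.
- If $t_*>1$, then $L^{1/3}<M$. Hence $\sum_{t<t_*}L_t/\omega_t\le4M(L+t_*)=O(M^2L^{2/3})$.
- At $t=t_*$, the second term of (8) is at most $T\log(1/\delta)+2MTL^{2/3}+2Tt_*$. This is $T\log(1/\delta)+O(M^2L^{2/3})$.
- Phase $t_*$ exceeds (8) only if it is not good. For $t\ge t_*$, phase $t+1$ is reached only if phase $t$ is not good. Since $\omega_t^3L=8^{-t}$, these events contribute at most $2\sum_{t\ge1}\omega_t^4c_{t+1}=O(p^4)$.

This proves the stated bound. In particular, FDV stops almost surely, and by Proposition 10 it is $\delta$-PAC.

Finally, consider Model E. Deleting an edge as in Lemma 3 gives an alternative, so
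$$\tfrac12B_{ji}^2q_{ji}(\bar\lambda)\ge\mathcal I(\theta,\bar\lambda)\ge\frac1{KT^*(\theta)} .$$
Thus $1/(K\Delta)\le1+T^*(\theta)$, and $M\le5p(1+T^*(\theta))$. ∎

## References

W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 2019.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

D. Choo, K. Shiragur, and A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.

C. Daskalakis, V. Kandiros, and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

M. Q. Elahi, L. Wei, M. Kocaoglu, and M. Ghasemi. Adaptive online experimental design for causal discovery. arXiv:2405.11548, 2024.

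M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. *AISTATS*, 2022.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*, 2018.

Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 2016.

J. Kiefer and J. Sacks. Asymptotically optimum sequential inference and design. *Annals of Mathematical Statistics*, 1963.

P.-L. Loh and P. Bühlmann. High-dimensional learning of linear causal networks via inverse covariance estimation. *Journal of Machine Learning Research*, 2014.

J. Pearl. *Causality*. Second edition, Cambridge University Press, 2009.

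J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 2014.

R. D. Shachter. Evaluating influence diagrams. *Operations Research*, 1986.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. Second edition, MIT Press, 2000.

D. Strieder and M. Drton. Confidence in causal inference under structure uncertainty in linear causal models with equal variances. *Journal of Causal Inference*, 2023.

V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Learning Gaussian tree models: Analysis of error exponents and extremal structures. *IEEE Transactions on Signal Processing*, 2010.

H. Xu and C. Zhang. FOCUS: Fixed-confidence online causal learning using sequential adaptive interventions. arXiv:2609.32165, 2026.

J. Yang, Z. Zhong, and V. Y. F. Tan. Optimal clustering with bandit feedback. *Journal of Machine Learning Research*, 2024.
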